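# Reversals of the Engagement-Diversity Tradeoff in Social Media

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that guarantees every user δ units of each type of content must usually give up some engagement. In Twitter data, Baumann et al. found that this cost tends to fall when retweet probabilities are scaled up, with exceptions that they left unexplained. We ask how far the trend can be turned into a theorem in their model. We show that as δ tends to 0, the cost, normalized by its worst-case value, can approximate any continuous function with values in [0,1] over any fixed range of positive scales. For retweet probabilities of at most 1/2, we also determine how many times the cost can rise by a fixed fraction of its worst-case value: as δ tends to 0, the maximum is $\Theta(\delta^{-1/3})$ with two content types and $\Theta(\delta^{-1/2})$ with any fixed larger number.

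## 1 Introduction

Retweets look like a natural remedy for echo chambers. A platform that wants a user to see an unfamiliar viewpoint can recommend it, at the expense of something the user would have liked better. But if the viewpoint arrives through a retweet, no recommendation is needed. One might therefore expect diversity to become cheaper as users retweet more.

Baumann et al. [2023] introduced a model in which this expectation can be tested. There are $T$ types of tweets, and the *cost of δ-diversity* is the fraction of optimal engagement that is lost when every user must see at least δ of each type. For $\delta\le 1/T$, they prove tight worst-case bounds on this cost, which never exceeds $(T-1)\delta$. Those bounds do not change when all retweet probabilities are multiplied by a common factor.

In their experiments, the factor matters. When they multiplied probabilities inferred from Twitter by 1, 3, 10 and 30, the cost generally fell. In one instance, however, it was higher at 30 than at 10. They suggested that this dependence might be hard to describe analytically. We take up the question:

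> *In what ways, and how often, can more retweeting make diversity more expensive?*

### 1.1 Our Approach and Results

We keep the model unchanged. We fix a network whose retweet probabilities are at most $\beta<1$, multiply them by a *scale* $s\in(0,1]$, and follow the cost as $s$ grows. Dividing by $(T-1)\delta$ gives the *cost curve* $\Gamma(s)\in[0,1]$. A *reversal* is an interval of scales over which Γ rises by at least a fixed amount.

A weak form of the empirical trend always holds. The retained fraction of engagement, divided by $1-\beta s$, is nondecreasing in $s$ (Theorem 1).

Our main construction shows that no qualitative restriction on Γ survives when δ is small. The relevant quantity is

$$
R=\begin{cases}(\beta^2/\delta)^{1/3}&\text{if }T=2,\\[2pt] \big(\beta/((T-1)\delta)\big)^{1/2}&\text{if }T\ge3.\end{cases}
$$

For sufficiently small δ, *every* function from $[\varepsilon,1]$ to $[0,1]$ with Lipschitz constant at most $c_\varepsilon R$ is within ε of the cost curve of an acyclic network (Theorem 2). This holds however small β is.

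The construction is optimal up to constants. For $\beta\le1/2$ and sufficiently small δ, the largest possible number of reversals is $\Theta(R)$ (Theorem 3). In particular, a third content type changes the exponent, and further types do not.

Finally, we consider any fixed $\delta\le1/T$. As $\beta\to1$, the largest number of reversals is $\Theta(\log\frac1{1-\beta})$ (Theorem 4).

### 1.2 Related Work

The closest work is that of Baumann et al. [2023], from which we take the model and its linear programming formulation. We know of no earlier bounds on how their cost varies with the scale. Vendeville et al. [2022] optimize feed diversity in another propagation model, and Borgs et al. [2023] study diversity constraints in a bandit setting. In simulations of a hybrid feed, Wang and Chang [2026] find that more sharing raises diversity unless algorithmic mediation is very strong.

The scale resembles the damping factor of PageRank, which Boldi et al. [2005] study through power series. Bressan and Peserico [2010] construct graphs whose top $k$ pages take every possible order as the damping factor varies. We borrow from this literature the idea of prescribing the coefficients of a node's score by attaching a subgraph. Our object, however, is the value of a program that couples all users, and a reversal must affect the network as a whole.

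Our square-root upper bound is related to the classical rate for polygonal approximation of convex functions [Rote 1992]. Our cube-root upper bound uses the random dyadic window from work on selective prediction [Drucker 2013; Qiao and Valiant 2019]. We prove everything that we use.

## 2 Model and Machinery

In this section we recall the model, express the cost in terms of regrets and prices, and bound the speed at which it can rise.

### 2.1 Definitions

*Social network instance.* There are $n$ users, $T\ge2$ types, and a directed follower graph $G$. Let $W_{ij}=1/\mathrm{following}(i)$ if $i$ follows $j$, and $W_{ij}=0$ otherwise, where $\mathrm{following}(i)$ is the number of users that $i$ follows. User $i$ retweets type $t$ with probability $p_{ti}$, and $A_t=W\operatorname{diag}(p_t)$. For $\beta\in(0,1)$, the instance is *β-bounded* if all $p_{ti}\le\beta$ and some $p_{ti}>0$.

*Policies and dynamics.* A *policy* is an array $b\ge0$ with $\sum_t b_{ti}\le1$ for each $i$. It injects $b_{ti}$ units of type $t$ to user $i$ in every round. At scale $s$, the retweet probabilities are $sp$, and feeds evolve by $x_t\leftarrow sA_tx_t+b_t$. They converge to

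$$
x_t=A_t^*(s)\,b_t,\qquad A_t^*(s)=\sum_{\ell\ge0}s^\ell A_t^\ell .
$$

*Engagement and diversity.* The engagement of $b$ is $\sum_t\langle sp_t,x_t\rangle$. The policy is *δ-diverse* if all $x_{ti}\ge\delta$. Throughout, $0<\delta\le1/T$. Let $OPT^{eng}$ and $OPT^\delta$ be the optimal engagement without and with this constraint. We write

$$
\mathrm{cost}(s)=1-\frac{OPT^\delta(G,sp)}{OPT^{eng}(G,sp)},\qquad \Gamma(s)=\frac{\mathrm{cost}(s)}{(T-1)\delta}.
$$

*Reversals.* An *ε-reversal* is an interval $[u,v]\subseteq(0,1]$ with $\Gamma(v)\ge\Gamma(u)+\varepsilon$. Let $\mathrm{Rev}_\varepsilon(T,\beta,\delta)$ be the largest number of ε-reversals with disjoint interiors in any β-bounded instance with $T$ types.

### 2.2 Regrets and Prices

Let $c_t(s)^\top=p_t^\top A_t^*(s)$, so that engagement equals $s\sum_{t,i}c_{ti}(s)b_{ti}$. Define

$$
c_i^*=\max_t c_{ti},\qquad V=\sum_i c_i^*,\qquad m_{ti}=c_i^*-c_{ti},\qquad \mathrm{reg}_s(b)=\sum_{t,i}m_{ti}(s)b_{ti}.
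$$

Then $OPT^{eng}=sV(s)$. We call $m_{ti}$ the *regret* of injecting type $t$ to user $i$. Unused budget can be spent on a type of zero regret without harming diversity. Hence

$$
L(s):=V(s)\,\mathrm{cost}(s)=\min\{\mathrm{reg}_s(b): b\text{ is a δ-diverse policy at scale }s\}. \tag{1}
$$

Taking all $b_{ti}=\delta$ recovers the known bound $\Gamma\le1$.

We use two facts repeatedly. First, $A_t^*(s)$ is entrywise nondecreasing, so a δ-diverse policy remains δ-diverse at larger scales. Second, each $c_{ti}$ is a power series with nonnegative coefficients. Put $\bar p_i=\max_t p_{ti}$ and $M=\sum_i\bar p_i=V(0)$. The coefficient of $s^\ell$ in $c_{ti}$ is at most $(\bar p^\top(\beta W)^\ell)_i$, and these bounds sum over $i$ to at most $\beta^\ell M$. Thus the derivatives of each order $\nu\ge0$ satisfy

$$
\sum_i\ \max_{t}\max_{s\in[0,1]} c_{ti}^{(\nu)}(s)\le\frac{\nu!\,\beta^\nu}{(1-\beta)^{\nu+1}}\,M. \tag{2}
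$$

Our first two constructions share a structure. A *market* is an instance with an *audience* of $U$ users who have retweet probabilities $(\beta,0,\dots,0)$, have no followers, and all follow the same users. Everyone else is a *helper*.

Fix a scale and a type $t\ge2$. The *reach* of helper $j$ is $\lambda_{tj}=(A_t^*)_{ij}$, which is the same for every audience member $i$. If $\lambda_{tj}>0$, the *price* of $j$ is

$$
\pi_{tj}=\frac{m_{tj}}{U\beta\lambda_{tj}}.
$$

This is the regret of supplying the audience through $j$, relative to the regret of supplying it directly. Let $\pi_t=\min\{1,\min_j\pi_{tj}\}$, and let $C$ be the sum of $c_j^*$ over the helpers.

**Lemma 1.** *Consider a market at a fixed scale, with $\delta\le1/(2T)$. Suppose that each helper has positive reach for at most one type $t\ge2$, and that every such reach is at least $2\delta$. Then*

$$
\Big|\Gamma-\frac1{T-1}\sum_{t\ge2}\pi_t\Big|\le\frac{C}{U\beta}.
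$$

*Proof.* Let $i$ range over the audience and $j$ over the helpers. A δ-diverse policy satisfies $b_{ti}+\sum_j\lambda_{tj}b_{tj}\ge\delta$. For $t\ge2$ we have $m_{ti}=\beta\ge\pi_t\beta$ and $m_{tj}\ge\pi_tU\beta\lambda_{tj}$. Therefore

$$
\mathrm{reg}(b)\ge\sum_{t\ge2}\pi_t\beta\sum_i\Big(b_{ti}+\sum_j\lambda_{tj}b_{tj}\Big)\ge U\beta\delta\sum_{t\ge2}\pi_t .
$$

Conversely, inject δ of every type to every helper, and δ of type 1 to the audience. This has regret at most $(T-1)\delta C$ and uses at most half of each helper's budget. Then supply each $t\ge2$ in the cheapest way: either inject δ to every audience member, or inject $\delta/\lambda_{tj}\le1/2$ to a cheapest helper. No helper is chosen twice, so this is a δ-diverse policy. The second step adds regret $U\beta\delta\sum_{t\ge2}\pi_t$. The claim follows from (1) and $V=U\beta+C$. ∎

A *silent* user is one whose retweet probabilities are all zero. Silent users let us set the number of users that the audience follows.

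### 2.3 Approximate Monotonicity

**Theorem 1.** *In every β-bounded instance, $(1-\mathrm{cost}(s))/(1-\beta s)$ is nondecreasing. Consequently, for $u<v$,*

$$
\mathrm{cost}(v)-\mathrm{cost}(u)\le\frac{\beta(v-u)}{1-\beta u}. \tag{3}
$$

*Further, let $\beta\le1/2$ and $\varepsilon\in(0,1)$, and suppose that $w=80(T-1)\delta/(\varepsilon\beta)$ is at most $1/2$. Then some β-bounded instance has $\Gamma(1/2)\le\varepsilon$ and $\Gamma(1/2+w)\ge1-\varepsilon$.*

For $\beta\le1/2$ and small δ, the shortest interval over which diversity can go from nearly free to nearly worst-case therefore has length $\Theta(T\delta/\beta)$.

*Proof.* We have $A_t^*(v)=A_t^*(u)\big(I+(v-u)A_tA_t^*(v)\big)$. For every $t$, the second factor is entrywise at most $I+(v-u)\sum_{\ell\ge0} v^\ell(\beta W)^{\ell+1}$. The row sums of this matrix are at most $(1-\beta u)/(1-\beta v)$. Bounding $c_t(u)$ by $c^*(u)$ gives

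$$
V(v)\le\frac{1-\beta u}{1-\beta v}\,V(u). \tag{4}
$$

The quantity $V-L=OPT^\delta/s$ is nondecreasing, as both the objective coefficients and the feasible set grow with $s$. Since $1-\mathrm{cost}=(V-L)/V$, the first claim follows. Rearranging and using $1-\mathrm{cost}(u)\le1$ gives (3).

For the example, let $U=\lceil4/\varepsilon\rceil(T-1)$, $D=\lfloor\beta/(4\delta)\rfloor$ and $\omega=U\beta/D$. Then $D\ge\beta/(8\delta)\ge T-1$ and $\omega\le8U\delta\le\beta w/2$. The audience follows $D$ users: one helper for each type $t\ge2$, and otherwise silent users. The helper $j$ for type $t$ has

$$
p_{tj}=\beta,\qquad p_{1j}=\frac{\beta}{1+(\beta+\omega)/2}\ge\frac\beta2,
$$

and retweets nothing else. It has one additional follower, who follows only $j$ and has probabilities $(\beta,0,\dots,0)$.

Thus $c_{tj}=\beta$ and $c_{1j}=p_{1j}(1+s(\beta+\omega))$. For $s\ge1/2$, the reach is $s\beta/D\ge2\delta$, and the price is

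$$
\pi_{tj}=\frac{p_{1j}(\beta+\omega)(s-1/2)}{s\beta\omega}.
$$

This is $0$ at $s=1/2$ and at least $1$ at $s=1/2+w$. Since $C\le3(T-1)\beta\le\varepsilon U\beta$, Lemma 1 completes the proof. ∎

## 3 Theoretical Bounds on Reversals

We now turn to our main results. Let $r=2$ if $T=2$ and $r=1$ if $T\ge3$, so that

$$
R^{r+1}=\frac{\beta^r}{(T-1)\delta}.
$$

**Theorem 2.** *Let $T\ge2$, $\beta\in(0,1)$ and $\varepsilon\in(0,1/2)$, and let δ be small enough that $R\ge1200/(\varepsilon^2\beta)$. For every $f:[\varepsilon,1]\to[0,1]$ with Lipschitz constant at most $\varepsilon^6R/2000$, there is a β-bounded instance on an acyclic graph such that*

$$
|\Gamma(s)-f(s)|\le\varepsilon\quad\text{for all }s\in[\varepsilon,1].
$$

Since $R\to\infty$ as $\delta\to0$, every continuous function from a compact subinterval of $(0,1]$ to $[0,1]$ is a uniform limit of cost curves.

The idea is to give the audience $N$ suppliers of each type $t\ge2$, each of which is cheap only near its own scale. By Lemma 1, the cost follows the lower envelope of their prices. The exponents come from the shape of a supplier's regret near its minimum. With three types, two competing types can form a corner there. With two types, we use a parabola. Each supplier has a share of order $1/N$ of the total influence, so moving the scale by $1/N$ raises its regret by a fraction of $V$ of order $N^{-2}$ or $N^{-3}$, respectively. This fraction must be at least of order δ.

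*Proof of Theorem 2.* Set

$$
N=\lfloor\varepsilon^2R/60\rfloor,\qquad \Lambda=\varepsilon^3N/4,\qquad q=\beta/2,\qquad s_k=\varepsilon+(1-\varepsilon)k/N\quad(k\in[N]).
$$

The hypotheses imply that $N\ge9/q$, that $\delta\le1/(2T)$, and that $f$ is $(\varepsilon\Lambda/4)$-Lipschitz. Also set

$$
U=\lceil10/\varepsilon\rceil(T-1)N,\qquad D=\big\lceil8U\beta(N/q)^{r-1}\big\rceil,\qquad \omega=\frac{U\beta}{D},\qquad \mu=\frac{\omega q^2}{N}.
$$

Then $D\ge T-1$, $\omega\le1/8$, and

$$
\frac{q^{r+1}}{16N^r}\le\mu\le\frac{q^{r+1}}{8N^r}. \tag{5}
$$

*The network.* The $U$ audience members follow one *gate* for each type $t\ge2$, together with $D-(T-1)$ silent users. The gate $g$ for type $t$ retweets type 1 with probability β, type $t$ with probability $q$, and nothing else. Hence $c_{1g}=\beta(1+s\omega)$ and $c_{tg}=q$, and its other coefficients are zero.

Each gate follows its own $N$ *suppliers*. Each supplier $j$ has one further follower $j'$, who in turn has one follower $j''$. There are no other edges.

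*The suppliers.* Let $j$ be the $k$th supplier for type $t$, and let $P(s)=q+q^2s+q^3s^2$. We will choose the probabilities of $j,j',j''$ so that

$$
\begin{aligned}
c_{tj}(s)&=P(s),\\
c_{1j}(s)&=P(s)+\mu\big(f(s_k)s^2+\Lambda^r(s-s_k)^r\big),\\
c_{\tau j}(s)&=P(s)+\mu\big(f(s_k)s^2-\Lambda(s-s_k)\big)\qquad(\tau\notin\{1,t\}).
\end{aligned}
$$

The last line is present exactly when $r=1$. In both cases, these values give

$$
m_{tj}(s)=\mu\big(f(s_k)s^2+\Lambda^r|s-s_k|^r\big). \tag{6}
$$

Fix any type τ and write its target as $a_0+a_1s+a_2s^2$. We claim that $|a_\ell-q^{\ell+1}|\le q^{\ell+1}/8$ for each $\ell$. If $r=2$, then by (5) every deviation is at most $\mu(1+2\Lambda^2)\le\mu N^2\le q^3/8$. If $r=1$, the first two deviations are at most $\mu\Lambda\le q^2/8$, and the third is at most $\mu\le q^3/8$.

Write the gate's coefficient as $c_{\tau g}=\gamma_0+\gamma_1s$. Both $\gamma_0/N$ and $\gamma_1/N$ lie in $[0,2q^2/9]$. Summing over paths gives

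$$
c_{\tau j}(s)=p_{\tau j}\Big(1+s\big(p_{\tau j'}+\gamma_0/N\big)+s^2\big(p_{\tau j'}p_{\tau j''}+\gamma_1/N\big)\Big).
$$

The target is therefore met by

$$
p_{\tau j}=a_0,\qquad p_{\tau j'}=\frac{a_1}{a_0}-\frac{\gamma_0}N,\qquad p_{\tau j''}=\frac{a_2/a_0-\gamma_1/N}{p_{\tau j'}}.
$$

These numbers lie in $[7q/8,9q/8]$, $[2q/3,9q/7]$ and $[0,27q/14]$, respectively. The instance is thus β-bounded.

*The conditions of Lemma 1.* Fix $s\in[\varepsilon,1]$. Among types $2,\dots,T$, a gate and its suppliers have positive reach only for their own type. All other helpers have zero reach. Using (5), $q^r\ge\beta^r/4$ and $U\le11(T-1)N/\varepsilon$, a supplier's reach is

$$
\lambda_{tj}=\frac{s^2q^2}{ND}=\frac{\mu s^2}{U\beta}\ge\frac{\varepsilon^2q^r}{32N^rU}\ge\frac{\varepsilon^3}{1408}\Big(\frac RN\Big)^{r+1}\delta\ge2\delta .
$$

A gate's reach, $sq/D$, is larger still. The values $c^*$ of $j$, $j'$, $j''$ and a gate are at most β, $2\beta$, β and $2\beta$, respectively. Hence $C\le5(T-1)N\beta\le\varepsilon U\beta/2$.

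*The prices.* A gate has regret at least $q$, so its price is at least $1/(s\omega)>1$. By (6), the price of the $k$th supplier is

$$
f(s_k)+\frac{y_k^r}{s^2},\qquad\text{where }y_k=\Lambda|s-s_k|.
$$

Every such price is at least $f(s)-\varepsilon y_k/4+y_k^r\ge f(s)-\varepsilon/4$. For the grid point nearest to $s$ we have $y_k\le\varepsilon^3/4$, so that price is at most $f(s)+\varepsilon/2$. Thus $|\pi_t-f(s)|\le\varepsilon/2$ for all $t\ge2$, and Lemma 1 gives the theorem. ∎

We next show that no network, whatever its size or structure, has asymptotically more reversals.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon>0$ with the following property. For all $T\ge2$ and $\beta\le1/2$, and all δ sufficiently small in terms of $T$, β and ε,*

$$
c_\varepsilon R\le\mathrm{Rev}_\varepsilon(T,\beta,\delta)\le C_\varepsilon R .
$$

The harder case is $T=2$. There, the regrets of user $i$ are the negative and positive parts, $g_i^-$ and $g_i^+$, of the function $g_i=c_{1i}-c_{2i}$. The next lemma shows that if every $g_i$ is monotone, then cheap policies at many scales can be combined into a cheap, nearly diverse policy at an intermediate scale. We take some injections from lower scales and others from higher scales. The difficulty is to avoid spending any user's budget twice.

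**Lemma 2.** *Let $H$ be a positive integer, let $B=2^{H^2}$, and let $u_1<v_1\le u_2<\dots\le u_B<v_B$. For each user $i$, let $g_i$ be continuous and monotone on $[u_1,v_B]$, and put*

$$
\mathrm{reg}_s(b)=\sum_i\big(g_i^-(s)b_{1i}+g_i^+(s)b_{2i}\big).
$$

*Let $K_1,K_2$ be nonnegative matrices. Suppose that policies $b^1,\dots,b^B$ satisfy $\mathrm{reg}_{u_l}(b^l)\le\rho$ and $K_tb_t^l\ge\delta\mathbf 1$ for all $l$ and $t$. Then there are a random index $k$ and a random policy $z$ such that*

$$
\mathbb E\,\mathrm{reg}_{v_k}(z)\le\Big(1+\frac1{\sqrt H}\Big)\rho,\qquad \mathbb E\big(\delta-(K_tz_t)_w\big)^+\le\frac{3\delta}{\sqrt H}
$$

*for every type $t$ and user $w$.*

*Proof.* Split $[u_1,v_B]$ into the pieces $[u_l,u_{l+1}]$ for $l\in[B]$, where $u_{B+1}=v_B$. For each user, choose a minimizer of $|g_i|$, and let $\sigma_i$ be the index of a piece containing it. Both regrets of user $i$ are nonincreasing to the left of this minimizer and nondecreasing to its right. Also, we can label one type *falling* and the other *rising* for user $i$, so that their regrets are respectively nonincreasing and nondecreasing on the whole interval.

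For $0\le h\le H^2$, partition $[B]$ into consecutive *cells* of size $2^h$, and call $h$ their *level*. Draw $j$ uniformly from $\{0,\dots,H-1\}$. Call the cells of level $jH$ *small* and those of level $(j+1)H$ *large*. We extract a *forward* part $F^l$ and a *backward* part $Y^l$ from $b^l$, treating each user $i$ as follows.

1. If $\sigma_i$ is to the right of the large cell containing $l$, both injections go to $F^l$.
2. If $\sigma_i$ is to the left of that cell, both go to $Y^l$.
3. If $\sigma_i$ is in the small cell containing $l$, the falling type goes to $F^l$ and the rising type goes to $Y^l$.
4. Otherwise, both injections are discarded.

Case 4 occurs when the smallest cell containing both $l$ and $\sigma_i$ has level in $(jH,(j+1)H]$. So each pair $(i,l)$ is discarded for at most one value of $j$.

Now draw a level uniformly from $jH+1,\dots,(j+1)H$, and a uniform cell $Q$ of that level. Let $Q^-$ and $Q^+$ be its left and right halves. Define

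$$
k=\max Q^-,\qquad z=\operatorname{avg}_{l\in Q^-}F^l+\operatorname{avg}_{l\in Q^+}Y^l .
$$

*Budgets.* If $\sigma_i$ is outside the large cell containing $Q$, then only one of the two averages involves user $i$. If $\sigma_i$ is inside it, then only indices in the small cell containing $\sigma_i$ contribute, and that cell meets at most one of $Q^-$ and $Q^+$. In either case user $i$ receives at most one unit, so $z$ is a policy.

*Comparing the halves.* Condition on $j$. For $\phi:[B]\to[0,1]$, write $\partial_Q\phi=\operatorname{avg}_{Q^-}\phi-\operatorname{avg}_{Q^+}\phi$. The averages of φ over the nested cells containing a uniformly random index form a martingale. Its increments have the form $\pm\frac12\partial_Q\phi$, and its total variance is at most $1/4$. Hence the mean squares of $\partial_Q\phi$ at the different levels sum to at most 1. Our level is uniform among $H$ choices, so

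$$
\mathbb E|\partial_Q\phi|\le1/\sqrt H. \tag{7}
$$

*Regret.* For $l\in Q^-$ we have $u_l\le v_k$. Every injection in $F^l$ has nonincreasing regret on $[u_l,v_k]$, either because $k<\sigma_i$ or because its type is falling. Thus $\mathrm{reg}_{v_k}(F^l)\le\mathrm{reg}_{u_l}(F^l)$. Symmetrically, $\mathrm{reg}_{v_k}(Y^l)\le\mathrm{reg}_{u_l}(Y^l)$ for $l\in Q^+$.

Write $\mathrm{reg}_{u_l}(F^l)=\rho\,\phi(l)$ with $\phi(l)\in[0,1]$. Then $\mathrm{reg}_{u_l}(Y^l)\le\rho(1-\phi(l))$, and so $\mathrm{reg}_{v_k}(z)\le\rho(1+\partial_Q\phi)$. The first claim follows from (7).

*Diversity.* Fix $t$ and $w$. Now let $\phi(l)$ be the fraction of $(K_tb_t^l)_w$ contributed by $F^l$, and let $\psi(l)$ be the fraction that is discarded. Since $(K_tb_t^l)_w\ge\delta$,

$$
(K_tz_t)_w\ge\delta\big(1+\partial_Q\phi-\operatorname{avg}_{Q^+}\psi\big).
$$

Each injection is discarded with probability at most $1/H$, so $\mathbb E\operatorname{avg}_{Q^+}\psi\le2\,\mathbb E\operatorname{avg}_Q\psi\le2/H$. Together with (7), this gives the second claim. ∎

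*Proof of Theorem 3.* For the lower bound, apply Theorem 2 with error $(1-\varepsilon)/2$ to a triangle wave between 0 and 1 with the largest permitted slope. The wave has $\Omega_\varepsilon(R)$ full ascents in $[1/2,1]$, and each is an ε-reversal.

For the upper bounds, fix an instance and a family of ε-reversals with disjoint interiors. By (2), $M\le V\le2M$.

**Three or more types.** Let $\Delta=\varepsilon(T-1)\delta$. Extend each $c_{ti}$ to $s<0$ by its value at 0. The functions $c_{ti}$ and $V$ are then convex on $(-\infty,1]$. By (2), the slope of $V$ increases by at most $4\beta M$ in total.

Consider a reversal with $h/2<v-u\le h$. Let $b$ be an engagement-maximizing δ-diverse policy at scale $u$. Put $E(s)=\sum_{t,i}c_{ti}(s)b_{ti}$ and $\Phi=V-E\ge0$. Since $b$ remains δ-diverse at $v$, and $V(v)\ge V(u)\ge M$,

$$
\Phi(u)=L(u)\le2\Delta M/\varepsilon,\qquad \Phi(v)\ge L(v)\ge L(u)+\Delta M .
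$$

The average slope of Φ is therefore at least $\Delta M/h$ on $[u,v]$ and at most $\Delta M/(2h)$ on $[u-4h/\varepsilon,u]$. As $E$ is convex, the slope of $V=\Phi+E$ increases by at least $\Delta M/(2h)$ within $(u-4h/\varepsilon,v)$.

The left endpoints $u$ of these reversals are more than $h/2$ apart, so any point lies in at most $11/\varepsilon$ of the enlarged intervals. Hence at most $88\beta h/(\varepsilon\Delta)$ reversals have length in $(h/2,h]$. Sum this over $h=h_0,h_0/2,\dots$, and add at most $1/h_0$ longer reversals. The total is at most

$$
\frac1{h_0}+\frac{176\,\beta h_0}{\varepsilon\Delta}.
$$

Optimizing $h_0$ gives a bound of $27R/\varepsilon$.

**Two types.** Set

$$
\eta=\varepsilon/40,\qquad H=\lceil\eta^{-2}\rceil,\qquad B=2^{H^2},\qquad d=\lceil\log_2(1/(\eta\delta))\rceil,
$$

and assume $\delta\le\eta$. For each reversal, round $\Gamma(u)$ up to a multiple of $\varepsilon/2$. At least an $\varepsilon/2$ fraction of the reversals have the same rounded value $a$, and we keep only these. They satisfy

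$$
\Gamma(u)\le a,\qquad\Gamma(v)\ge a+20\eta. \tag{8}
$$

Group them into blocks of $B$ consecutive reversals, with fewer than $B$ left over. Write a block as $u_1<v_1\le\dots\le u_B<v_B$, and call $[u_1,v_B]$ its *span*. The *oscillation* of a function on the span is its maximum minus its minimum. We distinguish two kinds of blocks.

- A block is *wide* if $\ln(v_B/u_1)>\eta/d$.
- A block is *bent* if the functions $g_i=c_{1i}-c_{2i}$ that are not monotone on its span have total oscillation more than $\eta\delta M$ there.

*Every block is wide or bent.* Suppose that some block is neither, and let $\bar V=V(v_B)$. Since $v_B-u_1\le\eta$, inequality (4) gives $V(u_1)\ge(1-\eta)\bar V$. By (8), and since $a+20\eta\le1$,

$$
L(v_k)\ge(a+19\eta)\,\delta\bar V\quad\text{for every }k. \tag{9}
$$

Replace every nonmonotone $g_i$ by the constant $g_i(u_1)$. On the span, this changes the regret of any policy by at most $\eta\delta\bar V$. Apply Lemma 2 to policies attaining (1) at $u_1,\dots,u_B$, with $K_t=A_t^*(v_B)$ and $\rho=(a+\eta)\delta\bar V$. In terms of the true regrets, the resulting $k$ and $z$ satisfy

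$$
\mathbb E\,\mathrm{reg}_{v_k}(z)\le(1+\eta)\rho+\eta\delta\bar V\le(a+3\eta)\,\delta\bar V .
$$

Let $x_t=A_t^*(v_k)z_t$. In the series for $K_tz_t$, the terms of degree above $d$ contribute at most $2^{-d}\le\eta\delta$ to each entry. Passing from $v_B$ to $v_k$ multiplies each remaining term by at least $(v_k/v_B)^d\ge1-\eta$. Hence $x_{ti}\ge\min\{(K_tz_t)_i,\delta\}-2\eta\delta$, and so

$$
\mathbb E(\delta-x_{ti})^+\le5\eta\delta .
$$

We repair this shortfall by direct injection:

$$
b_{ti}=(1-2\delta)z_{ti}+\big(\delta-(1-2\delta)x_{ti}\big)^+ .
$$

This is a policy, and it is δ-diverse at $v_k$ because $A_t^*\ge I$ entrywise. The second term is at most $(\delta-x_{ti})^++2\delta^2$, so its expectation is at most $7\eta\delta$. Its regret per unit is at most $c_i^*(v_B)$. Summing over users and both types, we obtain $\mathbb E\,L(v_k)\le(a+17\eta)\delta\bar V$. This contradicts (9).

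*Few blocks are wide.* By (3), each reversal has length at least $\varepsilon\delta$. All spans but the first therefore lie in $[\varepsilon\delta,1]$. It follows that at most

$$
1+\frac d\eta\ln\frac1{\varepsilon\delta}=O_\varepsilon\big(\log^2(1/\delta)\big)
$$

blocks are wide.

*Few blocks are bent.* At most $R$ spans are longer than $h=1/R$. Fix a user $i$, and let $I_1,\dots,I_J$ be, in order, the remaining spans on which $g_i$ is not monotone. Each has a zero of $g_i'$ in its interior. So the oscillation of $g_i$ on $I_l$ is at most $h^2\max_{I_l}|g_i''|$.

For $l<J$, Rolle's theorem gives a zero of $g_i''$ in the convex hull of $I_l\cup I_{l+1}$. Thus $\max_{I_l}|g_i''|$ is at most the integral of $|g_i'''|$ over that hull. The hulls cover almost every point at most twice, so the oscillations of $g_i$ on $I_1,\dots,I_J$ sum to at most

$$
h^2\big(\|g_i''\|_\infty+2\|g_i'''\|_\infty\big).
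$$

By (2), the sum of these bounds over all users is at most $112\beta^2h^2M$. Since $R^3=\beta^2/\delta$, the number of bent blocks is at most

$$
R+\frac{112\beta^2h^2}{\eta\delta}=\Big(1+\frac{112}\eta\Big)R .
$$

As $B$ depends only on ε, the original family has $O_\varepsilon(R+\log^2(1/\delta))$ reversals. For sufficiently small δ, the first term dominates. ∎

## 4 The Tradeoff at High Retweet Probabilities

The results of Section 3 concern small δ. When retweet probabilities may approach 1, reversals of nearly full size occur at every level of diversity, including $\delta=1/T$. They occur even when the network consists of disjoint pairs of mutual followers.

**Theorem 4.** *Fix $T\ge2$, $\delta\in(0,1/T]$ and $\varepsilon\in(0,1)$, and let $Z=1+\lceil6/\varepsilon\rceil$. For all $y_1,\dots,y_J\in[0,1]$ and $\beta\in[1-Z^{-2J},1)$, there are a β-bounded instance and scales $s_1<\dots<s_J$ with $|\Gamma(s_l)-y_l|\le\varepsilon$ for all $l$. Moreover,*

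$$
\mathrm{Rev}_\varepsilon(T,\beta,\delta)=\Theta\Big(\log\frac1{1-\beta}\Big)\quad\text{as }\beta\to1 .
$$

*Proof.* Consider two users who follow each other and share probabilities $p_1\ge\dots\ge p_T$, with $p_1>0$. Each has coefficients $c_t=p_t/(1-sp_t)$. Adding their diversity constraints shows that their average injection of type $t$ must be at least $\delta(1-sp_t)$. Injecting exactly this amount to both is a δ-diverse policy. The minimum regret per user is therefore

$$
\sum_{t\ge2}\delta(1-sp_t)(c_1-c_t)=\delta c_1\sum_{t\ge2}\Big(1-\frac{p_t}{p_1}\Big). \tag{10}
$$

Let $s_k=1-Z^{-2k}$. For each $k\in[J]$, take $Z^{J-k}$ such pairs with $p_1=s_k$ and $p_t=(1-y_k)s_k$ for $t\ge2$. By (10), $\Gamma(s_l)$ is the average of the $y_k$ with weights

$$
w_k=\frac{Z^{-k}s_k}{1-s_ks_l}.
$$

We have $w_l\ge3Z^l/8$. Also $1-s_ks_l\ge Z^{-2\min\{k,l\}}$, so $w_k\le Z^{l-|k-l|}$. Hence

$$
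\frac{\sum_{k\ne l}w_k}{w_l}\le\frac{16}{3(Z-1)}\le\varepsilon,
$$

which proves the first claim. Alternating values 0 and 1, with error $(1-\varepsilon)/2$, give the lower bound on reversals.

For the upper bound, (3) implies that every ε-reversal $[u,v]$ satisfies

$$
\varepsilon(T-1)\delta\le\ln\frac{1-\beta u}{1-\beta v}.
$$

Over reversals with disjoint interiors, the right-hand sides sum to at most $\ln\frac1{1-\beta}$. ∎

## 5 Discussion

The decreasing trend observed by Baumann et al. does not follow from their model, so an explanation must use properties of the data. Their experiments also cap scaled probabilities at 0.99, which alters the ratios between them, and one might suspect the cap of causing the exception. Our examples use no cap and show that scaling alone can produce reversals. They do not identify the cause in that particular dataset.

Our analysis has limitations. The networks are designed for the worst case. The constants in Theorem 2 are far from optimized, and they require much smaller values of δ than those used in the experiments. For two types, the constant $C_\varepsilon$ in Theorem 3 is exponential in a power of $1/\varepsilon$. We also determine the number of reversals only in two separate limits: $\delta\to0$ with $\beta\le1/2$, and $\beta\to1$ with δ fixed. The joint dependence on both parameters remains open.

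The construction suggests where to look for a positive result. It relies on influential users for whom several types generate almost the same engagement. It would be useful to know how common such near-ties are in real networks, and whether their scarcity explains why diversity usually gets cheaper.
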